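\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Sn}{\mathbb S_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\convd}{\Rightarrow}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\DeclareMathOperator{\Var}{Var}
\title{Efficient Estimation of the Tail Index\\
in Linear Preferential Attachment}
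\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the tail index of a linear preferential
attachment graph can be estimated from its $k$ largest degrees alone.
The graph has $n$ vertices, $m$ edges per new vertex and attachment
weight $d+\delta$. Let $p=2+\delta/m$ and $\alpha=1/p$. Whenever
$k\to\infty$ and $k/n\to0$, the unlabelled largest degrees form a
locally asymptotically normal experiment. The optimal asymptotic
variance for estimating $\alpha$ is $\alpha^2\min\{1,(p-1)^2\}$ times
the geometric mean of an explicit spectral density. The variance of
the Hill estimator is $\alpha^2$ times the arithmetic mean of the same
density. The Hill estimator is therefore never efficient, and its
efficiency tends to zero as $p\downarrow1$ or $m\to\infty$. We
construct estimators that attain the bound with no bias condition on
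$k$. They use the ordinary average of the largest degrees, which is
asymptotically normal even when the limiting degree law has infinite
variance. We also prove that the law of the whole ordered degree
sequence is at most $Cn^{3m/2}$ times that of an ordered independent
sample from the limiting degree law.
\end{abstract}

\section{Introduction}\label{sec:intro}
The power-law exponent of a network is commonly computed from its
largest degrees by the estimator of \citet{hill1975}. Linear
preferential attachment \citep{barabasi1999} is the standard model in
which this practice can be examined. With $m$ edges per new vertex and
weight $d+\delta$, the tail exponent is $p=2+\delta/m$, and the target
of estimation is $\alpha=1/p$. For independent observations with a
Pareto tail, an optimality theorem supports the choice of the Hill
estimator. It maximizes the conditional likelihood of the upper order
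statistics, and its asymptotic variance $\alpha^2$ is the information
bound \citep{wei1995}. We ask what replaces this theorem in the graph.

\citet{wang2019} proved that the Hill estimator is consistent when
$m=1$. \citet{wang2026a} proved that it is asymptotically normal for
all $m$ and $\delta$ when it uses $k=o(n^{2/(p+2)})$ of the $n$ degrees.
The limiting variance is strictly below $\alpha^2$, as it can be for
independent heterogeneous data \citep{einmahl2023}.
\citet{wang2026b} obtained a Gaussian limit for the tail empirical
process at the boundary rate $k\asymp n^{2/(p+2)}$, and corrected the
Hill estimator for bias and threshold selection. These results show
that the bound for independent data does not hold in the graph. They
do not identify the correct bound, because limit theorems for
particular statistics do not control the likelihood.

\citet{gao2017a} proved efficiency of the maximum-likelihood estimator
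based on all degrees, whose likelihood is explicit. The likelihood of
the largest degrees is instead a sum over their unknown birth times and
over all smaller degrees. \citet{lecam1988} gave conditions under which
local asymptotic normality survives such a loss of information. Here
the observations are dependent, and removing their labels acts on all
of them at once.

We prove local asymptotic normality of the largest degrees for every
$m\ge1$, $\delta>-m$ and intermediate sequence $k$.
Theorem~\ref{thm:lan} gives the information bound in closed form, and
Theorem~\ref{thm:est} gives estimators that attain it.
Corollary~\ref{cor:hill} shows that the efficiency of the Hill
estimator is below $\min\{1,(p-1)^2\}$. It is thus below $25\%$ when
the degree probabilities decay with exponent $2.5$, and below $1\%$
when that exponent is $2.1$. In the Barab\'asi--Albert tree, a ratio
formed from the average of the largest degrees already has less than
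half the Hill variance.

The formula for the joint law of the degrees that underlies the proof
also gives a comparison at every fixed $n$. By Theorem~\ref{thm:dom},
the probability of any event determined by the ordered degrees is at
most a fixed power of $n$ times its probability for an independent
sample. This result is in the spirit of the approximation of
Erd\H os--R\'enyi degrees by binomial models in \citet{mckay1997}, and
of the $\chi^2$ bounds for shuffled independent observations in
\citet{han2024}.

The proof of Theorem~\ref{thm:lan} reveals the degrees from the
youngest vertex to the oldest. This gives normal limits for sums of
functions of the degrees. A Mellin transform diagonalizes their
covariance, and the best sum solves a prediction problem of
Szeg\H o--Kolmogorov type. The main step shows that no other statistic
carries more information. We compare the vertices born at times of
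order $k$ with an independent sample that has random birth times, and
remove the labels by a conditional local limit theorem.

Section~\ref{sec:model} states the results and
Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion}
explains the change at $p=2$ and the limits of the theory.
Appendix~\ref{sec:tools} collects estimates for the degree chain, and
Appendix~\ref{sec:examples} compares the variances.

\section{Model and results}\label{sec:model}
\subsection{Sequential attachment}
We use the model of \citet{wang2026a}. Let $m\ge1$ be an integer and
$\delta>-m$. Vertices $1$ and $2$ start with $m$ edges between them.
Each vertex $t\ge3$ adds $m$ edges one at a time. Its $i$th edge goes
to a vertex $v<t$ of current degree $d$ with probability
\begin{equation}\label{eq:attachment}
 \frac{d+\delta}{W_{t,i}},\qquad W_{t,i}=(2m+\delta)(t-1)-2m+i-1 .
\end{equation}
Put
\[
 p=2+\delta/m>1,\qquad \alpha=1/p,\qquad r=m+\delta=m(p-1),\qquad
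 \beta^p=\Gamma(r+p)/\Gamma(r).
\]
The integer $m$ is fixed and known, and we index the model by
$\alpha\in(0,1)$. The limiting degree probabilities satisfy
\begin{equation}\label{eq:pi}
 \pi_j=p\beta^p\frac{\Gamma(j+\delta)}{\Gamma(j+\delta+p+1)},\qquad
 \sum_{i>j}\pi_i=\alpha(j+\delta)\pi_j,\qquad j\ge m .
\end{equation}
Let $D_1,\ldots,D_n$ be the degrees in the graph with $n$ vertices, and
let $D_{(1)}\ge\cdots\ge D_{(n)}$ be their ordered values. Throughout,
$k=k_n$ is deterministic and
\begin{equation}\label{eq:k}
 k\to\infty,\qquad k/n\to0 .
\end{equation}
The scale of $D_{(k+1)}$ is $a=a_n=\beta(n/k)^\alpha$, which tends to
infinity.

\subsection{The information bound}
The Hill estimator $k^{-1}\sum_{j\le k}\log(D_{(j)}/D_{(k+1)})$ is a
function of $(D_{(1)},\ldots,D_{(k+1)})$ alone. We compare it with all
other functions of this vector. Their laws depend on $\alpha$ and on
the size of the graph, which acts as an unknown scale parameter. For
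$h=(h_1,h_2)\in\R^2$, put
\[
 \alpha_h=\alpha+\frac{h_1}{\sqrt k},\qquad
 n_h=\Bigl\lfloor k\bigl\{a(1+h_2/\sqrt k)/\beta_h\bigr\}^{1/\alpha_h}\Bigr\rfloor ,
\]
where $\beta_h$ is the value of $\beta$ at $\alpha_h$. Let $P_{n,h}$ be
the law of $(D_{(1)},\ldots,D_{(k+1)})$ in the graph with parameter
$\alpha_h$ and $n_h$ vertices. Thus $h_2/\sqrt k$ is the relative
change in $a$, up to rounding.

For $t\in\R$, define a function and a Cauchy probability measure by
\begin{equation}\label{eq:rho}
 \rho(t)=1-\frac{|\Gamma(r+p/2+it)|^2}{\Gamma(r+1)\Gamma(r+p-1)},\qquad
 \mathsf C(\mathrm dt)=\frac{p}{2\pi}\,\frac{\mathrm dt}{p^2/4+t^2}.
\end{equation}
With $z=p/2+it$, Euler's product for the Gamma function gives
\begin{equation}\label{eq:product}
 \rho(t)=1-\prod_{j\ge0}
 \left\{1+\frac{|z-1|^2}{(r+1+j)(r+p-1+j)}\right\}^{-1}.
\end{equation}
Hence $\rho(t)\asymp\min\{1,|z-1|^2\}$, locally uniformly in $\alpha$.
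In particular,
\begin{equation}\label{eq:Vstar}
 V^*=\alpha^2\min\{1,(p-1)^2\}\exp\int\log\rho\dd\mathsf C
\end{equation}
is a positive and continuous function of $\alpha$.

\begin{theorem}\label{thm:lan}
Assume~\eqref{eq:k}. There are statistics $\Delta_n$ in $\R^2$ such
that, under $P_{n,0}$ and for every sequence $h_n\to h$,
\[
 \log\frac{\mathrm dP_{n,h_n}}{\mathrm dP_{n,0}}
 =h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1),\qquad
 \Delta_n\convd N(0,I).
\]
With the real constant $\kappa$ defined in~\eqref{eq:Phi}, the
information matrix is given by
\[
 h^\top Ih=\frac{h_1^2+(h_2+\kappa h_1)^2}{V^*}.
\]
\end{theorem}

Since $(I^{-1})_{11}=V^*$, the H\'ajek--Le Cam local asymptotic minimax
theorem \citep[Theorem~3.11.5]{vdvw1996} takes the following form.

\begin{corollary}\label{cor:minimax}
Let $\check\alpha_n$ be any function of $(D_{(1)},\ldots,D_{(k+1)})$.
For every continuous nondecreasing $l:[0,\infty)\to[0,\infty)$,
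\[
 \lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|h|\le A}
 \E_{n,h}\,l\bigl(\sqrt k\,|\check\alpha_n-\alpha_h|\bigr)
 \ge\E\,l\bigl(|N(0,V^*)|\bigr).
\]
\end{corollary}

Let $G$ and $\widetilde G$ be independent Gamma variables with shape
$r$ and scale one. For $k=o(n^{2/(p+2)})$, \citet{wang2026a} proved
that the Hill estimator is asymptotically normal at rate $\sqrt k$,
with variance
\begin{equation}\label{eq:VH}
 V_{\rm H}=\alpha^2\bigl\{1-(1+1/m)\,\E(G\wedge\widetilde G)^p/\E G^p\bigr\}.
\end{equation}

\begin{corollary}\label{cor:hill}
For all $m\ge1$ and $\alpha\in(0,1)$,
\[
 V_{\rm H}=\alpha^2\int\rho\dd\mathsf C,\qquad
 \frac{V^*}{V_{\rm H}}<\min\{1,(p-1)^2\}.
\]
For fixed $\alpha$, $V^*/V_{\rm H}=O(m^{-1/2})$ as $m\to\infty$.
\end{corollary}

\subsection{Efficient estimators}
Let $N_j$ and $N_{>j}$ count the vertices of degree equal to $j$ and
greater than $j$, and put $\widehat d=D_{(k+1)}$. For
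$\gamma\in\{1,-1,-2,\ldots\}$, define
\begin{equation}\label{eq:estimators}
 \widehat\alpha^{(\gamma)}=
 \frac{\sum_{j>\widehat d}\,j^{\gamma-1}(N_{>j}-mN_j)}
      {\sum_{j>\widehat d}\,j^{\gamma-1}(j-2m)N_j}.
\end{equation}
If $\bar D$ is the average of the degrees that exceed $\widehat d$, then
\[
 \widehat\alpha^{(1)}=\frac{\bar D-\widehat d-m-1}{\bar D-2m}.
\]
These are lattice versions of the power-mean estimators of
\citet{brilhante2013} and \citet{beran2014}. They rest on the exact
identity in~\eqref{eq:pi}, a general form of which \citet{gao2017b}
used to estimate the attachment function at a fixed degree.

Let $\Sigma_J$ be the matrix indexed by
$\gamma_1,\gamma_2\in\{1,-1,\ldots,-J\}$ with entries
\begin{equation}\label{eq:Sigma}
 \Sigma_{\gamma_1\gamma_2}
 =\frac{\alpha(1-\alpha\gamma_1)(1-\alpha\gamma_2)}{2\pi}
 \int_\R\frac{\rho(t)\dd t}{(p/2-\gamma_1+it)(p/2-\gamma_2-it)}.
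\end{equation}
It is real and positive definite, and it is continuous in $\alpha$
by~\eqref{eq:product} and dominated convergence. Put
$V^{(J)}=1/(\one^\top\Sigma_J^{-1}\one)$. Let $\widetilde\alpha_J$ be
the combination of the $\widehat\alpha^{(\gamma)}$ with weights
$V^{(J)}\Sigma_J^{-1}\one$, evaluated at $\widehat\alpha^{(1)}$. An
estimator is set to $1/2$ on samples where it is undefined.

\begin{theorem}\label{thm:est}
Assume~\eqref{eq:k}. For every fixed $J\ge1$,
\[
 \sqrt k\,(\widehat\alpha^{(\gamma)}-\alpha)_{\gamma=1,-1,\ldots,-J}
 \convd N(0,\Sigma_J),\qquad
 \sqrt k\,(\widetilde\alpha_J-\alpha)\convd N(0,V^{(J)}),
\]
and $V^{(J)}\downarrow V^*$ as $J\to\infty$. There is a nondecreasing
function $J(\cdot)$, depending only on $m$, such that
\[
 \sqrt k\,\bigl(\widetilde\alpha_{J(k\wedge\widehat d)}-\alpha\bigr)
 \convd N(0,V^*).
\]
The same limits hold if the graph has parameter $\alpha_n\to\alpha$ and
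the estimators are centered at $\alpha_n$. In particular, they hold
under $P_{n,h_n}$ for bounded $h_n$, and the last estimator attains the
bound of Corollary~\ref{cor:minimax} for every bounded loss.
\end{theorem}

\subsection{Comparison with an independent sample}
\begin{theorem}\label{thm:dom}
Let $D^*_{(1)}\ge\cdots\ge D^*_{(n)}$ be the order statistics of $n$
independent variables with law~\eqref{eq:pi}. There is a constant
$C=C(m,\delta)$ such that, for all $n\ge3$ and all sets
$B\subset\mathbb N^n$,
\[
 \PP\{(D_{(1)},\ldots,D_{(n)})\in B\}
 \le Cn^{3m/2}\,\PP\{(D^*_{(1)},\ldots,D^*_{(n)})\in B\}.
\]
\end{theorem}

Every exponential inequality for a symmetric statistic of an
independent sample therefore holds for the degrees, with this
prefactor. Some power of $n$ is necessary. The degrees always sum to
$2m(n-1)$, and an independent sample does so with probability
$O(n^{-1/2})$.

\section{Proofs of the main results}\label{sec:proofs}
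Put $Y_v=D_v-m$, let $\G_v$ be generated by $Y_{v+1},\ldots,Y_n$, and
define
\begin{equation}\label{eq:chain}
\begin{gathered}
 E_v=\sum_{u\le v}Y_u-m(v-2),\qquad B_v=mp(v-1)-m,\\
 T_v=\sum_{u\le v}(Y_u+r)=E_v+B_v+r,\qquad
 Z_v=\frac{T_v}{\E T_v},\qquad \theta_v=1+\frac{E_v}{B_v-1}.
\end{gathered}
\end{equation}
For $v\ge2$, $E_v$ counts the edges from $\{v+1,\ldots,n\}$ to
$\{1,\ldots,v\}$. It is $\G_v$-measurable, since $E_n=0$ and
$E_{v-1}=E_v-Y_v+m$. We use $\theta_v$ only for $v\ge4$, where $B_v>2$.
Write $\rise xj=\Gamma(x+j)/\Gamma(x)$ and
\[
 q_{r,\theta}(y)=\frac{\rise ry}{y!}\,\theta^{-r}(1-1/\theta)^y,\qquad
 \sigma(s)=\frac{s^{-\alpha}}\beta,\qquad X_s=\sigma(s)G,\qquad
 \bar\theta_v=(n/v)^\alpha=a\sigma(v/k).
\]
For $\theta\ge1$, $q_{r,\theta}$ is the law of a Poisson variable with
random mean $(\theta-1)G$. Lemmas~\ref{lem:chain} and~\ref{lem:nb}
show that, as $v$ decreases, $E_v$ is a Markov chain, $Z_v$ is a
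martingale, and the conditional law of $Y_v$ is close to
$q_{r,\theta_v}$. Direct integration gives the mixture formulas
\begin{equation}\label{eq:mixture}
 \pi_{m+y}=\int_0^1q_{r,u^{-\alpha}}(y)\dd u,\qquad
 \int_0^\infty\E f(X_s)\dd s=\int_0^\infty f(x)\,px^{-p-1}\dd x,
\end{equation}
for which see also \citet{ross2013} and \citet{wang2026a}.

Constants $C$ are locally uniform in $\alpha$. We write
$r',a',\sigma'$ and $B_v'$ for the quantities that belong to the graph
with local parameter $h_n\to h$. The Hellinger distance of finite
measures is defined by
$H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. It satisfies
$H^2\le\|P-Q\|_1$, and $\dtv\le H$ for probability measures. Along a
smooth path of laws, $H$ is bounded by the integral of the square root
of the Fisher information.

\subsection{Linear statistics}
A \emph{test sequence} $\phi_n(s,x)$ is a finite linear combination,
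with convergent coefficients, of functions of two types:
\begin{enumerate}
\item[(i)] $x\one\{s\le s_1\}$, with $0<s_1<\infty$;
\item[(ii)] $f_n(x)\one\{s_0<s\le s_1\}$, with $0\le s_0<s_1\le\infty$
and $|f_n(x)|\le C(1+x)$. The $f_n$ are uniformly bounded if $s_0=0$,
and vanish on a common interval $(0,c]$ if $s_1=\infty$. There is a
function $f$ such that $x_n\to x$ implies $f_n(x_n)\to f(x)$, for all
but finitely many $x>0$.
\end{enumerate}
Its limit is denoted by $\phi$. Define
\[
 \Sn(\phi_n)=\frac1{\sqrt k}\sum_v\phi_n(v/k,D_v/a)-\sqrt k\,\mu_n\phi_n,
 \qquad
 \mu_n\phi=\int_0^{n/k}\sum_y\phi\Bigl(s,\frac{m+y}a\Bigr)
 q_{r,a\sigma(s)}(y)\dd s.
\]
Here $a$ and $\mu_n$ always refer to $h=0$. If $\phi=f(x)$, then
$k\mu_n\phi=n\sum_j\pi_jf(j/a)$ by~\eqref{eq:mixture}.

Let $\mathcal H$ be the $L^2$ space of functions of $(s,G)$, with norm
$\|\psi\|^2=\int_0^\infty\E\psi(s)^2\dd s$. We identify $\phi$ with
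$\phi(s,X_s)$, and put
\[
\begin{gathered}
 \omega_\phi(s)=\E\{\phi(s,X_s)(G-r)\},\qquad
 \Omega_\phi(s)=\int_0^s\omega_\phi(u)\dd u,\\
 \A\phi(s)=\phi(s,X_s)-\E\phi(s,X_s)-\frac{\Omega_\phi(s)}{mps}(G-r).
\end{gathered}
\]
By Hardy's inequality, $\A$ is bounded on $\mathcal H$, and this space
contains all limits of type~(ii). Since
$r\int_0^s\sigma=mps\sigma(s)$, the function $\phi=x$ satisfies
$\A\phi=0$. Hence $\A\phi\in\mathcal H$ also for type~(i), although
$\phi$ itself is then outside $\mathcal H$ when $p\le2$. Finally, put
$\dot r=-mp^2h_1$ and
\[
\begin{gathered}
 \ell_h(s)=\dot r(\log G-\E\log G)
 +(h_2-h_1\log s-h_1\partial_\alpha\log\beta)(G-r),\\
 \dot\mu_h\phi=\int_0^\infty\E\{\phi(s,X_s)\ell_h(s)\}\dd s.
\end{gathered}
\]
The variable $\ell_h(s)$ is the score of the law of $X_s$ when $\alpha$
moves at speed $h_1$ and $X_s$ is dilated at speed $h_2$.

\begin{lemma}\label{lem:clt}
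In the graph with local parameter $h_n\to h$, every test sequence
satisfies
\[
 \Sn(\phi_n)\convd N(\dot\mu_h\phi,\|\A\phi\|^2).
\]
For $h_n=0$ this remains true if $\alpha$ depends on $n$ and converges
in $(0,1)$. If $\phi_n=0$ for $s>L$ and the chain is started at
$k_1=\lfloor Lk\rfloor$ from a deterministic state with
$\sqrt k(Z_{k_1}-1)\to\zeta$, the limit is
$N(\dot\mu_{h+(0,\zeta)}\phi,\|\one_{s\le L}\A\phi\|^2)$.
\end{lemma}

\begin{proof}
First let $h_n=0$, and allow $\alpha$ to converge. Consider a function
of type~(ii). Labels $v<k^{1/4}$ contribute $O(k^{1/4})$ to the sum and
to $k\mu_n\phi_n$. Labels $v>k^2$ contribute $o_P(1)$ to both,
by~\eqref{eq:moments} and Lemma~\ref{lem:nb}(c). We discard these
labels. By~\eqref{eq:Z}, with probability tending to one,
$|Z_v-1|\le1/2$ for all remaining labels.

Put $g_n(\theta)=\sum_yf_n\{(m+y)/a\}q_{r,\theta}(y)$, and let
$\omega_{n,v}$ be its derivative in $\log\theta$ at $\bar\theta_v$. Set
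$\omega_{n,v}=0$ for labels that do not occur in the sum. Between
$\theta_v$ and $\bar\theta_v$, the first two derivatives of $g_n$ in
$\log\theta$ are bounded by $C\min\{1,(k/v)^2\}$, by
Lemma~\ref{lem:nb}(b,c). Lemma~\ref{lem:nb}(a), \eqref{eq:theta} and
\eqref{eq:moments} therefore give, on the event above,
\[
 \E\{f_n(D_v/a)\mid\G_v\}
 =g_n(\bar\theta_v)+\omega_{n,v}(Z_v-1)+O\{v^{-1}+(Z_v-1)^2\}.
\]
The errors sum to $O_P(\log k)$. The derivative bound also gives
$\sum_vg_n(\bar\theta_v)=k\mu_n\phi_n+O(k^{1/4})$. Since
$Z_v-1=\sum_{u>v}(Z_{u-1}-Z_u)$, we obtain
$\Sn(\phi_n)=k^{-1/2}\sum_u\mathfrak d_u+o_P(1)$, where
\[
 \mathfrak d_u=f_n(D_u/a)-\E\{f_n(D_u/a)\mid\G_u\}
 +(Z_{u-1}-Z_u)\sum_{v<u}\omega_{n,v}
\]
and the first two terms are present only for labels in the sum. For
type~(i), put $v_1=\lfloor s_1k\rfloor$. Then
$\sum_{v\le v_1}D_v=T_{v_1}-\delta v_1$, and~\eqref{eq:theta} gives the
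same representation with
$\mathfrak d_u=k\Omega_\phi(s_1)(Z_{u-1}-Z_u)\one\{u>v_1\}$.

By linearity, every test sequence has such a representation by
martingale differences. Equations~\eqref{eq:Z} and~\eqref{eq:moments}
bound the total variance of the terms with $u<\eta k$ or $u>k/\eta$ by
$C\eta k$. In the remaining range, $\theta_u/\bar\theta_u\to1$
uniformly in probability, and
\[
 Z_{u-1}-Z_u=-\frac{Y_u-\E(Y_u\mid\G_u)}{mpu\bar\theta_u}\{1+o(1)\}.
\]
If $u/k\to s$, Lemma~\ref{lem:nb} gives
$k^{-1}\sum_{v<u}\omega_{n,v}\to\Omega_\phi(s)$, and the conditional
law of $Y_u/\bar\theta_u$ tends to that of $G$ with all moments. Thus,
for all but finitely many $s$, the conditional variance of
$\mathfrak d_u$ tends to $\E\A\phi(s)^2$. Its conditional fourth moment
is bounded. The martingale central limit theorem
\citep[\S3.2]{hall1980}, followed by $\eta\downarrow0$, gives the limit
$N(0,\|\A\phi\|^2)$. For a chain started at $k_1$, the martingale runs
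over $u\le k_1$, and the initial value $Z_{k_1}-1$ adds
$\zeta\Omega_\phi(L)=\dot\mu_{(0,\zeta)}\phi$ to the limit.

For general $h_n$, apply this result in the perturbed graph to the test
sequence $\phi_n(s,xa'/a)$. Its centering is obtained from
$\mu_n\phi_n$ by replacing $q_{r,1\vee a\sigma(s)}$ with
$q_{r',1\vee a'\sigma'(s)}$, $s>0$. The displacement in
$(r,\log\theta)$ is at most $C(1+|\log s|)/\sqrt k$. After
multiplication by $\sqrt k$, it converges to the pair of coefficients
in $\ell_h(s)$. Along the segment between the two parameter values,
Lemma~\ref{lem:nb} bounds the gradient of the integrand by
$C\min\{s^{-(1+\alpha)/2},s^{-2}\}$. By dominated convergence,
$\sqrt k$ times the difference of the centerings tends to
$\dot\mu_h\phi$.
\end{proof}

\subsection{The information in linear statistics}
For $c>0$, let $\mathcal C_c$ consist of the functions
$f(x)=\{f_0(x)+bx\}\one\{x>c\}$, where $b\in\R$ and $f_0$ is bounded
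with finitely many discontinuities. Lemma~\ref{lem:clt} applies to
them, because
\[
 x\one_{x>c}=x\one_{s\le1}-x\one_{x\le c}\one_{s\le1}
 +x\one_{x>c}\one_{s>1}.
\]
Put $F(z)=z\int_0^\infty f(x)x^{-z-1}\dd x$ for $\Re z>1$. This function
extends to $\Re z>0$ with at most a simple pole at $1$. Define
\[
 I_c(h)=\sup\{(\dot\mu_hf)^2:f\in\mathcal C_c,\ \|\A f\|\le1\}.
\]
For bounded $f$, the first identity below is a spectral form of the
covariance found by \citet{wang2026a,wang2026b}.

\begin{lemma}\label{lem:spectral}
For $f\in\mathcal C_c$,
\begin{equation}\label{eq:spectral}
 \|\A f\|^2=\int|F(p/2+it)|^2\rho(t)\,\mathsf C(\mathrm dt),\qquad
 \dot\mu_hf=ph_2F(p)-p^2h_1F'(p).
\end{equation}
The function $c\mapsto I_c(h)$ is finite and continuous, and
$I_1(h)=h^\top Ih$.
\end{lemma}

\begin{proof}
Put $M(z)=\E G^z=\Gamma(r+z)/\Gamma(r)$, so that
$\E G^z(G-r)=zM(z)$ and $M(p)=\beta^p$. For $1<\Re z<p$, the
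substitution $x=\sigma(s)G$ and Fubini's theorem give
\[
 \int_0^\infty\A f(s)\,s^{\alpha z-1}\dd s
 =\frac{pF(z)}{z\beta^z}
 \left\{G^z-M(z)-\frac{zM(z)}{m(p-z)}(G-r)\right\}.
\]
For fixed $G$, $\A f=\A(f-bx)$ is bounded near $s=0$ and is $O(1/s)$ at
infinity. The left side is therefore analytic on $0<\Re z<p$. So is the
right side, since the braces vanish at $z=1$. The identity extends to
this strip. On $\Re z=p/2$ we have $p-z=\bar z$, and the mean squared
modulus of the braces is
\[
 M(p)-|M(z)|^2\Bigl(1+\frac pm-\frac r{m^2}\Bigr)
 =M(p)-(1+1/m)|M(z)|^2=M(p)\rho(t).
\]
The last step uses $1+1/m=(r+p-1)/r$. Plancherel's theorem for the
Mellin transform proves the first identity in~\eqref{eq:spectral}.
By~\eqref{eq:mixture}, $\dot\mu_hf$ is the derivative at $\eta=0$ of
$(1+\eta h_2)^{p_\eta}F(p_\eta)$, where $p_\eta=1/(\alpha+\eta h_1)$.
This proves the second.

Let $c=1$. We use standard facts about the Hardy space $\mathbb H^2$ of
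the unit disc \citep{duren1970}. The map $w=1-p/z$ sends $\Re z>p/2$
onto the disc, $p$ to $0$, and $\mathsf C$ to the uniform law on the
circle. Since $w+p-1=p(z-1)/z$, equation~\eqref{eq:product} shows that
$\rho/|w+p-1|^2$ is bounded above and away from zero on the circle.
Let $\Phi_0$ be the outer function with this squared modulus and with
$\Phi_0(0)>0$. It has real Taylor coefficients, and both $\Phi_0$ and
$1/\Phi_0$ are bounded. Put
\begin{equation}\label{eq:Phi}
 \Phi(w)=(w+p-1)\Phi_0(w),\qquad \kappa=\Phi'(0)/\Phi(0).
\end{equation}
The mean of $\log|w+p-1|$ on the circle is $\log\max\{1,p-1\}$. Hence
$\alpha^2\Phi(0)^2=V^*$.

As a function of $w$, $F$ belongs to $\mathbb H^2$ when $f$ is bounded,
by the Paley--Wiener theorem. For $f=x^\gamma\one_{x>1}$ it equals
$p/(p-\gamma+\gamma w)$. Thus $\Phi F\in\mathbb H^2$ for every
$f\in\mathcal C_1$. If $u_0,u_1,\ldots$ are the Taylor coefficients of
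$\Phi F$, then~\eqref{eq:spectral} becomes
\begin{equation}\label{eq:coefficients}
 \|\A f\|^2=\sum_{j\ge0}u_j^2,\qquad
 \dot\mu_hf=\frac{(h_2+\kappa h_1)u_0-h_1u_1}{\sqrt{V^*}}.
\end{equation}
For $\gamma=0,-1,-2,\ldots$, the functions $p/(p-\gamma+\gamma w)$ are
multiples of the reproducing kernels at $|\gamma|/(p+|\gamma|)$. These
points violate the Blaschke condition, so the kernels span a dense
subspace. For $\gamma=1$, the function $(w+p-1)F$ is constant. The
closed span of the functions $(w+p-1)F$ therefore contains all
polynomials. Consequently,
\begin{equation}\label{eq:dense}
 \bigl\{(u_j):f\in\operatorname{span}(x^\gamma\one_{x>1};\
 \gamma=1,0,-1,\ldots)\bigr\}
 \quad\hbox{is dense in real }\ell^2 .
\end{equation}
Together with~\eqref{eq:coefficients}, this gives $I_1(h)=h^\top Ih$.
Replacing $f(x)$ by $f(x/c)$ multiplies $F$ by $c^{-z}$. Hence
$I_c(h)=c^{-p}I_1(h_1,h_2+ph_1\log c)$, which is continuous in $c$.
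\end{proof}

We shall enlarge the observation by revealing the degrees of the oldest
vertices. The next lemma shows that their sum adds no information to
linear statistics in the limit. Fix $c\in(0,1)$. For $0<\eps<1/4$, put
$L=1/\eps$ and let $\mathcal K_\eps$ consist of the functions
\[
 \phi=f(x)\one\{\eps<s\le L\}+bx\one\{s\le\eps\},\qquad
 f\in\mathcal C_c,\quad b\in\R .
\]
Here $b$ is unrelated to $f$. Define
$I_{c,\eps}(h)=\sup\{(\dot\mu_h\phi)^2:\phi\in\mathcal K_\eps,\
\|\one_{s\le L}\A\phi\|\le1\}$.

\begin{lemma}\label{lem:truncation}
For every $h$, $\limsup_{\eps\downarrow0}I_{c,\eps}(h)\le I_c(h)$.
\end{lemma}

\begin{proof}
Let $\phi\in\mathcal K_\eps$ with $\|\one_{s\le L}\A\phi\|\le1$. All
bounds below are uniform in $\phi$ and $\eps$. We first find a number
$b_0$ such that $e(x)=f(x)-bx-b_0$ satisfies
\begin{equation}\label{eq:local}
 \int_\eps^{2\eps}\E e(X_s)^2\dd s\le C,\qquad
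 \int_1^2\E f(X_s)^2\dd s\le C .
\end{equation}
Let $d(s)$ be the standard deviation of $f(X_s)-bX_s$. On
$(\eps,2\eps)$ we have $\A\phi=\A\{(f-bx)\one_{s>\eps}\}$, because
$\A x=0$. Since $r/(mp)=1-\alpha$, Cauchy--Schwarz gives
\[
 d(s)\le\{\E\A\phi(s)^2\}^{1/2}+\frac{1-\alpha}s\int_\eps^sd(u)\dd u .
\]
In $L^2(\eps,2\eps)$ the last term has norm at most $1-\alpha$ times
that of $d$. Hence $\int_\eps^{2\eps}d^2\le p^2$. For
$s\in[\eps,2\eps]$, the law of $X_s$ dominates a fixed multiple of the
uniform law on $[\eps^{-\alpha},2\eps^{-\alpha}]$. Let $b_0$ be the
mean of $f(x)-bx$ under this uniform law. Then
$|\E e(X_s)|\le Cd(s)$, which proves the first bound. For
$s\in[1,2]$, $f(X_s)-\A\phi(s)$ is an affine function of $G$, and it
equals $-\A\phi(s)$ on $\{G\le\beta c\}$. All norms on affine functions
are equivalent, so $\E f(X_s)^2\le C\E\A\phi(s)^2$. This proves the
second bound.

Let $\widetilde f(x)=f(x)$ for $x\le\eps^{-\alpha}$ and
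$\widetilde f(x)=bx+b_0$ otherwise. Then $\widetilde f\in\mathcal C_c$
and
\[
 \widetilde f-\phi=b_0\one_{s\le\eps}+\chi+f\one_{s>L},\qquad
 \chi=e(x)\bigl(\one\{s\le\eps,\,x\le\eps^{-\alpha}\}
 -\one\{s>\eps,\,x>\eps^{-\alpha}\}\bigr).
\]
The density of $X_s$ is a constant times
$s^{\alpha r}x^{r-1}\exp(-\beta s^\alpha x)$. Divide it by the density
of $X_u$, where $u\in[\eps,2\eps]$. The ratio is bounded when
$s\le\eps$ and $x\le\eps^{-\alpha}$. It is at most $C(\eps/s)^4$ when
$s\ge2\eps$ and $x>\eps^{-\alpha}$. For $u\in[1,2]$, $s\ge2$ and $x>c$,
the ratio is at most $Cs^{-4}$. Thus~\eqref{eq:local} gives
\begin{equation}\label{eq:weighted}
 \|(1+s/\eps)\chi\|\le C,\qquad \|sf\one_{s>L/2}\|^2\le C\eps .
\end{equation}
On $s>L/2$, the function $\A(\phi\one_{s\le L/2})$ is a multiple of
$(G-r)/s$, so it has equal norms on $(L/2,L]$ and $(L,\infty)$. With
the second bound in~\eqref{eq:weighted}, this yields
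$\|\one_{s>L}\A\phi\|\le C$.

By the Riesz theorem, there is $\ell^*\in\mathcal H$ with
$\|\ell^*\|^2=I_c(h)$ and
$\dot\mu_hg=\langle\ell^*,\A g\rangle$ for all $g\in\mathcal C_c$. Both
$\dot\mu_h$ and $\A$ vanish on functions of $s$ alone. Taking
$g=\widetilde f$ gives
\[
 \dot\mu_h\phi=\langle\ell^*,\one_{s\le L}\A\phi\rangle
 +\langle\ell^*\one_{s>L},\A\phi\rangle
 +\langle\A^*\ell^*-\ell_h,\chi+f\one_{s>L}\rangle .
\]
The first term has modulus at most $\|\ell^*\|$, and the second tends
to zero. Since $\E\ell_h(s)^2\le C(1+\log^2s)$, the function
$(\A^*\ell^*-\ell_h)/(1+s)$ is in $\mathcal H$. The third term
therefore tends to zero by~\eqref{eq:weighted}, Cauchy--Schwarz and
dominated convergence.
\end{proof}

\subsection{Removing the labels}
Fix $c$ and $\eps$ as above. Put $k_0=\lfloor\eps k\rfloor$,
$k_1=\lfloor Lk\rfloor$ and $D_v^\circ=D_v\one\{D_v>ca\}$. Let
$\mathcal O_n$ consist of the multiset $\{D^\circ_v:k_0<v\le k_1\}$ and
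the integer $E_{k_0}$. For $\phi\in\mathcal K_\eps$, the statistic
$\Sn(\phi)$ is a function of $\mathcal O_n$. Let $R_{n,h,\zeta}$ be the
law of $\mathcal O_n$ when the chain with local parameter $h$ starts at
$k_1$ from an integer state $E_{k_1}$ with
$\sqrt k(Z_{k_1}-1)=\zeta$.

\begin{proposition}\label{prop:labels}
If $(h_n,\zeta_n)\to(h,\zeta)$ and
$(\widetilde h_n,\widetilde\zeta_n)\to(\widetilde h,\widetilde\zeta)$,
then
\[
 \limsup_nH^2(R_{n,h_n,\zeta_n},R_{n,\widetilde h_n,\widetilde\zeta_n})
 \le2-2\exp\bigl\{-\tfrac18I_{c,\eps}
 \bigl(h-\widetilde h+(0,\zeta-\widetilde\zeta)\bigr)\bigr\}.
\]
\end{proposition}

\begin{proof}
We approximate the density of $R_n=R_{n,h_n,\zeta_n}$ by a function of
finitely many linear statistics. The reference measure will not depend
on $(h_n,\zeta_n)$. All labels lie in $(k_0,k_1]$.

\emph{Step 1: comparison with an independent sample.}
Under $\QQ$, take $k_1-k_0$ independent copies of a pair $(U,Y)$, where
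$U$ is uniform on $[\eps,L]$ and $Y$ has conditional law
$q_{r,a\sigma(U)}$. Sort them by increasing first coordinate to obtain
$(U_v,Y_v)$, and put $D_v=m+Y_v$. Under $\PP$, let the $U_v$ have the
same joint law, and let $(Y_v)$ be the chain, independent of them.
Under either law, compute $E_v$, $T_v$ and $\theta_v$ from the initial
state and the $Y_u$, $u>v$, using $r'$ and $B'_v$. Put
\[
 b_v=\sqrt k\,\log\frac{1\vee\theta_v}{a\sigma(U_v)},
\]
and let $b^A_v$ be its truncation to $[-A,A]$.

Define $\PP^A$ like $\PP$, except that $Y_v$ is drawn, in decreasing
order of $v$, from $q_{r',\theta}$ with
$\theta=a\sigma(U_v)\exp(b^A_v/\sqrt k)$. This is $q_{r',\theta_v}$
when $|b_v|\le A$. Lemmas~\ref{lem:nb}(a) and~\ref{lem:sequential},
applied given the $U_v$, show that
\[
 \dtv(\PP,\PP^A)\le\PP(\max_v|b_v|>A)+O(k^{-1/2}).
\]
The maximum is tight under $\PP$ by~\eqref{eq:Z}, \eqref{eq:theta} and
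$\max_v|U_v-v/k|=O_P(k^{-1/2})$. It therefore suffices to treat
$\PP^A$ for fixed $A$.

The $\chi^2$ divergence of a transition of $\PP^A$ from that of $\QQ$
is at most the divergence of the two mixing Gamma laws, which is
$O(1/k)$. Hence $\Lambda_n=\mathrm d\PP^A/\mathrm d\QQ$ is bounded in
$L^2(\QQ)$. Let $(\upsilon_v,\xi_v)$ be the gradient of
$\log q_{r,\theta}(Y_v)$ in $(r,\log\theta)$ at
$\theta=a\sigma(U_v)$. Given all the $U_v$, these vectors are
independent and centered under $\QQ$, and $b_v$ depends only on the
$Y_u$ with $u>v$. Taylor's formula, Lemma~\ref{lem:nb}(b) and the weak
law for martingale differences give, under $\QQ$,
\begin{equation}\label{eq:expansion}
 \log\Lambda_n=\frac1{\sqrt k}\sum_v(\dot r\upsilon_v+b^A_v\xi_v)
 -\frac1{2k}\sum_v\mathsf v(b^A_v)+o_P(1),\qquad
 \mathsf v(b)=\Var(\dot r\log G+bG).
\end{equation}

\emph{Step 2: approximation by symmetric sums.}
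For bounded continuous $\varphi$, let $\Gn\varphi$ be
$k^{-1/2}\sum_v\varphi(U_v,D_v/a)$, centered under $\QQ$. Call a
sequence of random variables \emph{tame} if, for every $\eta>0$, there
is a fixed bounded continuous function of finitely many $\Gn\varphi$
that is within $\eta$ of it with $\QQ$-probability at least $1-\eta$,
for all large $n$. Tame sequences are tight. They are closed under
continuous maps of several variables and under approximation in
probability. Consider the following processes of $s=v/k$:
\begin{equation}\label{eq:processes}
 \sqrt k\,(U_v-v/k),\qquad \frac1{\sqrt k}\sum_{u>v}\upsilon_u,\qquad
 \frac1{\sqrt k}\sum_{u>v}\xi_u,\qquad
 \frac1{\sqrt k}\sum_{u>v}\sigma(U_u)\xi_u .
\end{equation}
The first is a uniform quantile process. The others have conditionally
independent centered increments with bounded fourth moments. All four
are therefore asymptotically equicontinuous.

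Fix $s$. By the Bahadur representation, the first process at $s$ is
minus the normalized centered count of $\{u:U_u\le s\}$, up to
$o_P(1)$. In the others, the condition $u>v$ may be replaced by
$U_u>s$, since this changes only $O_P(\sqrt k)$ conditionally centered
terms. We obtain sums over the independent pairs. By
Lemma~\ref{lem:nb}(b), their summands can be approximated in $L^2$, for
all large $n$, by bounded continuous functions of $(U,D/a)$. So the
values of~\eqref{eq:processes} at $s$ are tame. By equicontinuity, so
is every functional of these processes that is continuous for the
uniform norm.

We have $Y_u+r=ra\sigma(U_u)+\{a\sigma(U_u)-1\}\xi_u$ and
$T_v=T_{k_1}-\sum_{u>v}(Y_u+r')$. Hence, uniformly in $s=v/k$,
\[
 \frac{T_v}{ak}=mps\sigma(s)+\frac{c_0}{\sqrt k}
 -\frac1k\sum_{u>v}\bigl[r\{\sigma(U_u)-\sigma(u/k)\}+\sigma(U_u)\xi_u\bigr]
 +o_P(k^{-1/2}),
\]
where $c_0$ is determined by $h$, $\zeta$ and $L$. Insert this in
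$\theta_v=(T_v-r'-1)/(B'_v-1)$ and linearize. Up to a uniform $o_P(1)$,
the process $b$ is a fixed continuous affine function
of the processes~\eqref{eq:processes}. The second sum
in~\eqref{eq:expansion} is therefore tame.

In the first sum, divide the labels into finitely many short blocks,
and replace $b^A_v$ by its value at the largest label of its block. The
error is a martingale. Its variance is at most $C$ times the mean
square of the largest oscillation of $b^A$ on a block, which is small
for short blocks. The modified sum is a polynomial in tame variables.
Thus $\Lambda_n$ is tame.

Since $\Lambda_n$ is uniformly integrable, the approximation also holds
in $L^1(\QQ)$. A bounded continuous function can be approximated,
uniformly on any compact set, by trigonometric polynomials with the
same global bound. Hence, for every $\eta>0$, $\Lambda_n$ is eventually
within $\eta$ in $L^1(\QQ)$ of a fixed finite linear combination of
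variables $\exp(i\Gn\varphi)$.

\emph{Step 3: conditioning on the observation.}
Let $\lambda_n$ be the product of the $\QQ$-law of the multiset
$\{D_v^\circ\}$ and the measure with mass $1/(a\sqrt k)$ at each
integer. Put $D_+=\sum_vD_v$, so that
$E_{k_0}=E_{k_1}+2m(k_1-k_0)-D_+$. Both $\Gn\varphi$ and $\mathcal O_n$
are symmetric in the pairs, so we now leave the pairs unsorted. Let
$\mathcal D$ be generated by their censored degrees. At the point
corresponding to $D_+=j$, the image of $\exp(i\Gn\varphi)\QQ$ under
$\mathcal O_n$ has $\lambda_n$-density
\begin{equation}\label{eq:density}
 a\sqrt k\;\E_\QQ\bigl[e^{i\Gn\varphi}\one\{D_+=j\}\mid\mathcal D\bigr].
\end{equation}
Given $\mathcal D$, the pairs are independent. Those with $D>ca$ have
known degrees. After conditional centering, the central limit theorem
and the law of large numbers show that they contribute a factor
to~\eqref{eq:density} that converges in probability to a constant.

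The pairs with $D\le ca$ are identically distributed, and their number
divided by $k$ converges in probability to a positive constant. The
conditional law of $(U,D/a)$ converges. Put
\[
 \chi_n(\tau)=\E_\QQ\bigl[\exp\{i\varphi(U,D/a)/\sqrt k+i\tau D/a\}
 \mid D\le ca\bigr],\qquad|\tau|\le\pi a .
\]
The conditional probability of $D=d$ is comparable to
$a^{-1}(d/a)^{r-1}$. Its lower bound on $[ca/2,ca]$ shows that the
variance of $e^{i\tau D/a}$ is at least a constant times
$\min\{1,\tau^2\}$. The factor $e^{i\varphi/\sqrt k}$ changes the
standard deviation by $O(k^{-1/2})$. The upper bound shows that the
$t$th powers of these probabilities sum to $O(a^{1-t})$ for some
$t\in(1,2]$, so the Hausdorff--Young inequality applies. We obtain, for
some $c_1>0$,
\[
 |\chi_n(\tau)|^2\le1-c_1\min\{1,\tau^2\}+C/k,\qquad
 \int_{-\pi a}^{\pi a}|\chi_n(\tau)|^{t/(t-1)}\dd\tau\le C .
\]
Evaluate~\eqref{eq:density} by Fourier inversion. These bounds make the
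range $|\tau|>1$ exponentially small. On $|\tau|\le1$, after the
substitution $\tau=\tau_1/\sqrt k$, they give a Gaussian majorant. The
centered integrand converges pointwise by the central limit theorem.
Hence, uniformly in $j$, \eqref{eq:density} equals
\begin{equation}\label{eq:llt}
 \exp\{i\E_\QQ(\Gn\varphi\mid\mathcal D)\}\,
 \Psi_\varphi\Bigl(\frac{j-\E_\QQ(D_+\mid\mathcal D)}{a\sqrt k}\Bigr)+o_P(1),
\end{equation}
where $\Psi_\varphi$ is a fixed continuous function with Gaussian
decay. The modulus of~\eqref{eq:density} is at most
$a\sqrt k\,\QQ(D_+=j\mid\mathcal D)$, and
$\Var(D_+\mid\mathcal D)\le Ca^2k$. By Chebyshev's inequality and
bounded convergence, \eqref{eq:llt} therefore holds in
$L^1(\lambda_n)$.

Both $\E_\QQ(\Gn\varphi\mid\mathcal D)$ and
$\{\E_\QQ(D_+\mid\mathcal D)-\E_\QQ D_+\}/(a\sqrt k)$ are normalized
centered sums of functions of $D^\circ/a$. Subtract from each function
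its value at zero. By Lemma~\ref{lem:nb}(b), the result converges in
$L^2$ to some $f\in\mathcal C_c$. Each sum thus equals
$\Sn(f\one_{\eps<s\le L})+o_P(1)$. Moreover,
\[
 \frac{D_+-\E_\QQ D_+}{a\sqrt k}
 =\Sn(x\one_{s\le L})-\Sn(x\one_{s\le\eps})+o(1),
\]
and the first term on the right is deterministic and convergent.

Combining the three steps gives the following statement. For every
$\eta>0$ there are a finite vector $\mathbf S_n$, consisting of
$\Sn(x\one_{s\le\eps})$ and statistics $\Sn(f\one_{\eps<s\le L})$ with
fixed $f\in\mathcal C_c$, and a continuous function $\Psi$ such that
\begin{equation}\label{eq:sufficient}
 \limsup_n\|R_n-\Psi(\mathbf S_n)\lambda_n\|_1\le\eta .
\end{equation}
We may take $\Psi\ge0$ by passing to the positive part of its real
part. We may also take it compactly supported, because $\mathbf S_n$ is
tight under $R_n$.

\emph{Step 4: passage to the limit.}
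After enlarging $\mathbf S_n$, \eqref{eq:sufficient} also holds for
$\widetilde R_n=R_{n,\widetilde h_n,\widetilde\zeta_n}$ with some
$\widetilde\Psi$. The image of $\lambda_n$ under $\mathbf S_n$
converges vaguely to the product $\lambda$ of Lebesgue measure and a
normal law. Therefore
\[
 H\bigl(\Psi(\mathbf S_n)\lambda_n,\widetilde\Psi(\mathbf S_n)\lambda_n\bigr)
 \longrightarrow H(\Psi\lambda,\widetilde\Psi\lambda).
\]
By Lemma~\ref{lem:clt}, $\mathbf S_n$ has normal limits $\mathcal N$
and $\widetilde{\mathcal N}$ under $R_n$ and $\widetilde R_n$, with a
common covariance. Testing~\eqref{eq:sufficient} against compactly
supported continuous functions gives
$\|\mathcal N-\Psi\lambda\|_1\le\eta$, and likewise for
$\widetilde{\mathcal N}$. Hence
$\limsup_nH(R_n,\widetilde R_n)
\le H(\mathcal N,\widetilde{\mathcal N})+4\sqrt\eta$.
Finally,
$H^2(\mathcal N,\widetilde{\mathcal N})=2-2\exp(-\mathsf d^2/8)$, where
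$\mathsf d$ is the supremum of the differences of means over linear
combinations of variance at most one. By Lemma~\ref{lem:clt},
$\mathsf d^2\le I_{c,\eps}(h-\widetilde h+(0,\zeta-\widetilde\zeta))$.
Let $\eta\downarrow0$.
\end{proof}

\subsection{Early and late vertices}
\begin{proposition}\label{prop:hellinger}
If $h_n\to h$, then
$\limsup_nH^2(P_{n,h_n},P_{n,0})\le2-2\exp(-h^\top Ih/8)$.
\end{proposition}

\begin{proof}
Fix $c\in(0,1)$. By Lemma~\ref{lem:clt} and~\eqref{eq:moments}, with
probability tending to one, more than $k$ degrees exceed $ca$ and all
of them have labels at most $k^2$. On this event,
$(D_{(1)},\ldots,D_{(k+1)})$ is a fixed function of the triple
\begin{equation}\label{eq:triple}
 \bigl((D^\circ_v)_{k_1<v\le k^2},\ \mathcal O_n,\ (D_v)_{v\le k_0}\bigr).
\end{equation}
For labels beyond the size of the graph, we put $D_v^\circ=0$ and
$\theta_v=Z_v=1$. We modify the law of~\eqref{eq:triple} under $h_n$ in
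three ways. Each costs an amount of total variation that tends to zero
as $n\to\infty$ and then $\eps\downarrow0$.

First consider the early vertices. By Lemma~\ref{lem:chain}, given
$\G_{k_0}$ their degrees are generated from $E_{k_0}$ and independent
variables $\psi_v\sim\mathrm{Beta}(r',B'_v)$, $2\le v\le k_0$, by a
rule that does not involve $\alpha$. The score of $\psi_v$ for $p$ is
$m\log\psi_v+m(v-1)\log(1-\psi_v)$, centered. Its variance is bounded,
since $\Var\log\psi_v\le C$ and $\Var\log(1-\psi_v)\le C/v^2$.
Replacing these Beta laws by those for $h=0$ therefore costs at most
$C\sqrt{k_0/k}\le C\sqrt\eps$.

Next, given $\G_{k_1}$, the law of $\mathcal O_n$ is $R_{n,h_n,\zeta}$
with $\zeta=\sqrt k(Z_{k_1}-1)$. By~\eqref{eq:Z},
$\PP(|\zeta|>\eps^{1/4})\le C\sqrt\eps$. Let $R^0_{n,h_n}$ be the law
obtained from the initial state $\lfloor\E E_{k_1}\rfloor$, for which
$\zeta\to0$. Proposition~\ref{prop:labels}, applied along subsequences,
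and Lemma~\ref{lem:truncation} give, for small $\eps$,
\[
 \limsup_n\sup_{|\zeta|\le\eps^{1/4}}H^2(R_{n,h_n,\zeta},R^0_{n,h_n})
 \le\tfrac14\sqrt\eps\,I_{c,\eps}(0,1)\le C\sqrt\eps .
\]
We may thus make $\mathcal O_n$ independent of the late vertices, with
law $R^0_{n,h_n}$.

Finally consider the late vertices. Let $\bar q_v$ be the law of
$D^\circ$ when $D-m$ has law $q_{r,1\vee a\sigma(v/k)}$. Let $H_v$ be
its Hellinger distance from the conditional law of $D_v^\circ$ given
$\G_v$. For $\theta\le Ca$, the probability under $q_{r,\theta}$ that
$D\le ca$ is bounded below. Lemma~\ref{lem:nb}(c) therefore bounds the
Fisher information of the censored law by $C_j(\theta/a)^j$, for every
$j$. With probability tending to one, $|Z_v-1|\le1/2$ for all $v>k_1$.
On this event, Lemma~\ref{lem:nb}(a) and~\eqref{eq:theta} give
\[
 H_v^2\le\frac C{v^2}+C\Bigl(\frac kv\Bigr)^2
 \Bigl\{(Z_v-1)^2+\frac{1+\log^2(v/k)}k\Bigr\},\qquad k_1<v\le k^2 .
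\]
The sum of the right sides has mean at most $C\eps\log^2\eps+o(1)$. By
Lemma~\ref{lem:sequential} and Markov's inequality, we may replace the
law of the first component of~\eqref{eq:triple} by
$\bigotimes_v\bar q_v$.

After these changes, the law of~\eqref{eq:triple} is the image of
$R^0_{n,h_n}$ under a Markov kernel that does not depend on $h_n$.
Markov kernels do not increase Hellinger distance. Apply
Proposition~\ref{prop:labels} to $R^0_{n,h_n}$ and $R^0_{n,0}$. Then
let $\eps\downarrow0$ using Lemma~\ref{lem:truncation}, and let
$c\uparrow1$ using Lemma~\ref{lem:spectral}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
Let $\ell_h^*$ be the element of the closure of $\A\mathcal C_1$ with
$\dot\mu_hf=\langle\ell^*_h,\A f\rangle$ on $\mathcal C_1$. It is
linear in $h$, and $\|\ell^*_h\|^2=h^\top Ih$. For $f\in\mathcal C_1$,
$\|f\one_{x\le c}\|\to0$ as $c\downarrow1$. We can therefore choose
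$c_j>1$ and $f_{j,h}\in\mathcal C_{c_j}$, linear in $h$, such that
$\A f_{j,h}\to\ell_h^*$. With probability tending to one under both
laws, fewer than $k$ degrees exceed $c_ja$. We may thus compute
$\Sn(f_{j,h})$ from the largest $k$ degrees.

Let $2\log\Xi$ be the truncation of $\Sn(f_{j,h})-h^\top Ih/2$ to
$[-A,A]$. Then
\[
 \int\Bigl(\sqrt{\Xi^{-1}\,\mathrm dP_{n,h_n}}
 -\sqrt{\Xi\,\mathrm dP_{n,0}}\Bigr)^2
 =\E_{n,h_n}\Xi^{-1}+\E_{n,0}\Xi-2+H^2(P_{n,h_n},P_{n,0}).
\]
Let $n\to\infty$, then $j\to\infty$, and then $A\to\infty$. By
Lemma~\ref{lem:clt}, each expectation tends to $\exp(-h^\top Ih/8)$.
Proposition~\ref{prop:hellinger} shows that the left side tends to
zero. It is at least
$\E_{n,0}[\Xi\{\Xi^{-1}(\mathrm dP_{n,h_n}/\mathrm dP_{n,0})^{1/2}-1\}^2]$,
and $\log\Xi$ is tight in this iterated limit. Hence
\[
 \log\frac{\mathrm dP_{n,h_n}}{\mathrm dP_{n,0}}-\Sn(f_{j,h})
 +\tfrac12h^\top Ih\longrightarrow0
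\]
in $P_{n,0}$-probability as $n\to\infty$ and then $j\to\infty$. For the
unit vectors $e_1,e_2$, put
$\Delta_{n,i}=\log(\mathrm dP_{n,e_i}/\mathrm dP_{n,0})+I_{ii}/2$.
Linearity of $f_{j,h}$ in $h$ gives the expansion, and
Lemma~\ref{lem:clt} gives $\Delta_n\convd N(0,I)$.
\end{proof}

\subsection{The random threshold and attainment of the bound}
\begin{proof}[Proof of Theorem~\ref{thm:est}]
We use Lemma~\ref{lem:clt} with $h_n=0$, so the argument also covers a
convergent sequence of parameters. Fix $\gamma$. For integers $d$, put
\[
 \Pi_1(d)=\frac1{a^\gamma\sqrt k}\sum_{j>d}j^{\gamma-1}N_{>j},\qquad
 \Pi_2(d)=\frac1{a^\gamma\sqrt k}\sum_{j>d}j^{\gamma-1}\alpha(j+\delta)N_j .
\]
Both are nonincreasing in $d$. By~\eqref{eq:pi}, replacing each $N_j$
by $n\pi_j$ turns both into the same function $\bar\Pi(d)$. For
deterministic $d\sim a$, Lemma~\ref{lem:clt} applied to test sequences
with limit zero gives
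\begin{equation}\label{eq:Pi}
\begin{aligned}
 \Pi_1(d)-\bar\Pi(d)&=\Sn\bigl(\gamma^{-1}(x^\gamma-1)\one_{x>1}\bigr)+o_P(1),\\
 \Pi_2(d)-\bar\Pi(d)&=\Sn(\alpha x^\gamma\one_{x>1})+o_P(1).
\end{aligned}
\end{equation}
It also gives $N_{>d}=k(d/a)^{-p}\{1+O(1/a)\}+O_P(\sqrt k)$, so
$\widehat d-a=O_P(1+a/\sqrt k)$.

Cover the integers in $|d-a|\le A(1+a/\sqrt k)$ by a grid of spacing
$\max\{1,\lfloor\eta a/\sqrt k\rfloor\}$. The grid has a bounded number
of points, so~\eqref{eq:Pi} holds uniformly on it. Consecutive values
of $\bar\Pi$ differ by $O(\sqrt k/a)$. Either the grid contains every
integer in the range, or $\bar\Pi$ changes by at most $C\eta$ between
grid points. By monotonicity, and on letting $\eta\downarrow0$ and
$A\to\infty$, \eqref{eq:Pi} holds at $d=\widehat d$.

The denominator in~\eqref{eq:estimators} is
$ka^\gamma\{(1-\alpha\gamma)^{-1}+o_P(1)\}$. Since
$\alpha(j+\delta)=m+\alpha(j-2m)$, we obtain
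\[
 \sqrt k\,(\widehat\alpha^{(\gamma)}-\alpha)=\Sn(f_\gamma)+o_P(1),\qquad
 f_\gamma(x)=\frac{1-\alpha\gamma}\gamma
 \{(1-\alpha\gamma)x^\gamma-1\}\one_{x>1}.
\]
The transform of $f_\gamma$ is
$F(z)=(1-\alpha\gamma)(1-\alpha z)/(z-\gamma)$. Lemma~\ref{lem:clt}
and~\eqref{eq:spectral} give the joint limit with
covariance~\eqref{eq:Sigma}. The estimated weights are consistent and
sum to one, which gives the limit of $\widetilde\alpha_J$.

By~\eqref{eq:spectral}, the affine combinations of
$f_1,f_{-1},\ldots,f_{-J}$ are exactly the functions in
$\operatorname{span}(x^\gamma\one_{x>1};\,-J\le\gamma\le1)$ with
$\dot\mu_hf=h_1$ for all $h$. By~\eqref{eq:coefficients}, this
condition reads $(u_0,u_1)=(0,-\sqrt{V^*})$, and $V^{(J)}$ is the
minimum of $\sum u_j^2$ under it. A dense linear subspace meets a
closed affine subspace of finite codimension in a dense subset.
Hence~\eqref{eq:dense} gives $V^{(J)}\downarrow V^*$. The convergence
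is locally uniform in $\alpha$ by Dini's theorem.

The limits for fixed $J$ hold along all convergent parameter sequences
with $k\wedge a\to\infty$. They are therefore uniform on compact sets
of $\alpha$. Choose numbers $\tau_J\ge1$ with $\tau_{J+1}\ge4\tau_J$ as
follows. Whenever $k\wedge a\ge\tau_J$ and
$\min\{\alpha,1-\alpha\}\ge1/(J+2)$, the joint law of the normalized
errors of $\widetilde\alpha_J$ and $\widetilde\alpha_{J+1}$ is within
Prokhorov distance $1/J$ of its normal limit. Let $J(x)$ be the largest
$J$ with $\tau_J\le x$, or $1$ if there is none. Put
$J_n=J\{(k\wedge a)/2\}$, which tends to infinity. With probability
tending to one, $J(k\wedge\widehat d)\in\{J_n,J_n+1\}$. In the normal
limit, the difference of the two corresponding errors has variance
$V^{(J_n)}-V^{(J_n+1)}\to0$. This proves the last limit.
\end{proof}

\subsection{Domination by an independent sample}
\begin{proof}[Proof of Theorem~\ref{thm:dom}]
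Let $U_1<\cdots<U_n$ be uniform order statistics on $(0,1)$. Given
them, let $Y^*_v$ be independent with laws $q_{r,U_v^{-\alpha}}$.
By~\eqref{eq:mixture}, the multiset $\{m+Y^*_v\}$ is that of an
independent sample from~\eqref{eq:pi}. It suffices to prove
$\PP(Y=y)\le Cn^{3m/2}\PP(Y^*=y)$ for each possible vector $y$.

Put $g(u)=-\log(1-u^\alpha)$, $g_v=\E g(U_v)$ and
$c_v=g_{v+1}-g_v>0$. Since $\sum_v\E\log U_v=-n$ and
$\alpha r=m(1-\alpha)$, Jensen's inequality gives
\[
 \PP(Y^*=y)\ge\prod_v\frac{\rise r{y_v}}{y_v!}\,
 \exp\Bigl\{-mn(1-\alpha)-\sum_vg_vy_v\Bigr\}.
\]
Compute $E_0,\ldots,E_n\ge0$ from $y$ by~\eqref{eq:chain}. Then
$y_v=m+E_v-E_{v-1}$ and $E_n=0$. Summation by parts gives
$\sum_vg_vy_v\le mn\int_0^1g-\sum_{v=2}^{n-1}c_vE_v$. Put
$\vartheta(u)=\log\{pg'(u)\}=g(u)-(1-\alpha)\log u$, whose integral
over $(0,1)$ is $\bar\vartheta=1-\alpha+\int_0^1g$.
By~\eqref{eq:likelihood} and $x^me^{-cx}\le\{m/(ec)\}^m$,
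\begin{equation}\label{eq:ratio}
 \frac{\PP(Y=y)}{\PP(Y^*=y)}
 \le\frac{e^{mn\bar\vartheta}}{\prod_{t,i}W_{t,i}}
 \prod_{v=2}^{n-1}E_v^me^{-c_vE_v}
 \le\frac{e^{mn\bar\vartheta}}{\prod_{t,i}W_{t,i}}
 \prod_{v=2}^{n-1}\Bigl(\frac m{ec_v}\Bigr)^m .
\end{equation}
Let $\widetilde U_1<\cdots<\widetilde U_{n+1}$ be the order statistics
of $n+1$ uniform variables. Then
\[
 c_v=\int_0^1g'(u)\binom nvu^v(1-u)^{n-v}\dd u
 =\frac{\E g'(\widetilde U_{v+1})}{n+1}.
\]
The means of $\vartheta(\widetilde U_1)$ and
$\vartheta(\widetilde U_2)$ are $(1-\alpha)\log n+O(1)$, and that of
$\vartheta(\widetilde U_{n+1})$ is $\log n+O(1)$. A second use of
Jensen's inequality gives
\[
 \sum_{v=2}^{n-1}\log\{p(n+1)c_v\}\ge\sum_{v=3}^n\E\vartheta(\widetilde U_v)
 =n\bar\vartheta-(3-2\alpha)\log n+O(1).
\]
Also $W_{t,i}\ge mp(t-1-2\alpha)$, so
$\prod_{t,i}W_{t,i}\ge C^{-1}(mp)^{m(n-2)}\Gamma(n-2\alpha)^m$. The
right side of~\eqref{eq:ratio} is therefore at most
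\[
 C\left[\frac{\{(n+1)/e\}^{n-2}\,n^{3-2\alpha}}{\Gamma(n-2\alpha)}\right]^m
 \le Cn^{3m/2},
\]
by Stirling's formula.
\end{proof}

\section{Discussion}\label{sec:discussion}
The Hill estimator loses information in two ways. It ignores the
correlation between counts at different degree scales, which accounts
for the gap between the arithmetic and geometric means of $\rho$. It
also ignores that the total degree is deterministic. The sum of the
degrees above $a$ has the same fluctuations as the sum of those below
$a$. When $p<2$, the latter fluctuates on the scale $a\sqrt k$, which
is much smaller than the largest degree. The function $x\one_{x>1}$
then gives an asymptotically normal statistic although it is not square
integrable under the Pareto law. Its transform has a pole inside the
disc exactly when $p<2$, and this pole produces the factor $(p-1)^2$
in~\eqref{eq:Vstar}.

The size of the graph is a nuisance parameter in
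Corollary~\ref{cor:minimax}, as the scale is in the classical problem.
Theorem~\ref{thm:lan} also covers known $n$. Moving $\alpha$ by
$u/\{\sqrt k\log(n/k)\}$ with $n$ fixed corresponds to $h_n\to(0,u)$.
The bound is then the same constant $V^*$, at the faster rate
$\sqrt k\log(n/k)$.

All results assume the rule~\eqref{eq:attachment} with known $m$. The
Hill estimator remains consistent in many other models, and we make no
robustness claim for the efficient estimators. The variance comparisons
are asymptotic and are not uniform as $p\downarrow1$ or $m\to\infty$.
The function $J(\cdot)$ in Theorem~\ref{thm:est} is not explicit,
although the loss $V^{(J)}-V^*$ from a fixed $J$ can be computed by
quadrature. We have not determined the best exponent in
Theorem~\ref{thm:dom}.

\appendix
\section{The degree chain and its comparison laws}\label{sec:tools}
The first lemma is a form of the P\'olya urn representation of
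\citet{berger2014}. We verify it for the convention
in~\eqref{eq:attachment}.

\begin{lemma}\label{lem:chain}
The possible values of $Y=(Y_1,\ldots,Y_n)$ are the nonnegative integer
vectors $y$ for which $E_n=0$ and $E_v\ge m$ for $2\le v<n$. For them,
\begin{equation}\label{eq:likelihood}
 \PP(Y=y)=\frac1{\prod_{t=3}^n\prod_{i=1}^mW_{t,i}}
 \prod_{v=1}^n\frac{\rise r{y_v}}{y_v!}
 \prod_{v=2}^{n-1}\frac{E_v!}{(E_v-m)!}.
\end{equation}
Given $\G_v$, $v\ge2$, the variable $Y_v$ is binomial with $E_v$ trials
and an independent success probability
$\psi_v\sim\mathrm{Beta}(r,B_v)$. As $v$ decreases, $Z_v$ is a
martingale with $Z_n=1$. Moreover, for $v\ge4$ and integers $j\ge1$,
\begin{gather}
 \E\{(Z_{v-1}-Z_v)^2\mid\G_v\}\le CZ_v^2/v^2,\qquad
 \E\max_{u\ge v}(Z_u-1)^2\le C/v,\label{eq:Z}\\
 \E T_v=mpv\bar\theta_v\{1+O(1/v)\},\qquad
 \theta_v=Z_v\bar\theta_v\{1+O(1/v)\},\label{eq:theta}\\
 \E(D_v^j\mid\G_v)\le C_j\theta_v^j,\qquad
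 \E D_v^j\le C_j\bar\theta_v^j .\label{eq:moments}
\end{gather}
The second bound in~\eqref{eq:Z} also holds, with the maximum over
$v\le u\le k_1$, for a chain started at $k_1$ with
$Z_{k_1}=1+O(k_1^{-1/2})$.
\end{lemma}

\begin{proof}
Every sequence of edge endpoints with $Y=y$ has probability
$\prod_v\rise r{y_v}/\prod W_{t,i}$. To count these sequences, let
vertex $v=n,\ldots,2$ choose $y_v$ of the $E_v$ unassigned edges of
later vertices. This gives $\prod_{v\ge2}\binom{E_v}{y_v}$ sequences,
and~\eqref{eq:likelihood} follows from $E_v-y_v=E_{v-1}-m$. The
asserted transition probabilities are
\begin{equation}\label{eq:betabin}
 \binom{E_v}{y_v}
 \frac{\rise r{y_v}\,\rise{B_v}{E_v-y_v}}{\rise{(B_v+r)}{E_v}}.
\end{equation}
Their product telescopes to~\eqref{eq:likelihood}, because $B_2=r$ and
$B_v-m=B_{v-1}+r=W_{v,1}$.

The beta-binomial mean and variance give
\[
 \E(T_{v-1}\mid\G_v)=\frac{B_vT_v}{B_v+r},\qquad
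 \E\{(Z_{v-1}-Z_v)^2\mid\G_v\}=\frac{Z_v^2\,rE_v}{T_vB_v(B_v+r+1)}.
\]
This proves the martingale property and the first bound
in~\eqref{eq:Z}. Iteration bounds $\E Z_v^2$, and Doob's inequality
gives the second bound for either starting point. Since
$r/(B_v+r)=(1-\alpha)/(v-2\alpha)$ and $T_n=mp(n-2\alpha)$,
\eqref{eq:theta} follows by multiplying the factors $B_u/(B_u+r)$.
The $j$th factorial moment of~\eqref{eq:betabin} is at most
$C_j(E_v/B_v)^j$. Finally, edge $(t,i)$ with $t>v$ multiplies the
expected value of $\rise{(d+\delta)}j$, where $d$ is the current degree
of $v$, by $1+j/W_{t,i}$. These facts prove~\eqref{eq:moments}.
\end{proof}

\begin{lemma}\label{lem:nb}
Write $q=q_{r,\theta}$, and let $\nabla$ be the gradient in
$(r,\log\theta)$.
\begin{enumerate}
\item[(a)] For $v\ge4$, the Hellinger distance between
$q_{r,\theta_v}$ and the law of $Y_v$ given $\G_v$ is at most $C/v$.
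\item[(b)] Let $\theta\ge2$ and $Y\sim q$. All moments of $Y/\theta$
and $\nabla\log q(Y)$ are bounded uniformly in $\theta$. The second and
third derivatives of $\log q(y)$ are $O(1+y/\theta)$. For
$y\le C\theta$, $\theta q(y)\asymp\{(1+y)/\theta\}^{r-1}$. As
$\theta\to\infty$ and $y/\theta\to x>0$, $\theta q(y)$ tends to the
density of $G$ at $x$. Also,
\[
 (Y/\theta,\nabla\log q(Y))\convd(G,\log G-\E\log G,G-r).
\]
\item[(c)] For fixed $c,j>0$, large $a$ and $1<\theta\le Ca$,
\[
 \sum_{y>ca}(1+y/a)\bigl(q+|\nabla q|+|\nabla^2q|+|\nabla q|^2/q\bigr)(y)
 \le C_j(\theta/a)^j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), drop the index $v$. The two laws coincide if $E=0$. Otherwise,
comparing ratios of consecutive probabilities shows
that~\eqref{eq:betabin} equals $qw/\E_qw$, where $w(y)=0$ for $y>E$ and
\[
 w(y)=\prod_{i=0}^{y-1}\Bigl\{1-\frac{i(B-1)}{E(E-i+B-1)}\Bigr\}
 \qquad\hbox{for }y\le E.
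\]
For $i\le E/2$ the subtracted term is at most $2i/(E\theta)$. Hence
\[
 0\le1-w(y)\le\frac{y(y-1)}{E\theta}+\one\{y-1>E/2\}.
\]
The factorial moments of $q$ are $\rise rj(\theta-1)^j$, and
$(\theta-1)/E=1/(B-1)$. It follows that $\E_q(1-w)^2\le C/B^2$. For
large $B$ this gives $H^2\le\Var_q(w)/(\E_qw)^2\le C/B^2$. For bounded
$B$ the assertion is trivial.

For (b), the Poisson mixture shows that $\nabla\log q(Y)$ has
components $\E(\log G\mid Y)-\E\log G$ and $Y/(\theta-1)-r$. Their
moments are bounded. The first component also equals
$(\log\Gamma)'(r+Y)-(\log\Gamma)'(r)-\log\theta$. Further
differentiation gives the derivative bounds, and Stirling's formula
gives the remaining assertions.

For $\theta\ge2$, (c) follows from (b), Markov's inequality and
Cauchy--Schwarz. For $\theta<2$, each summand is at most $Cy^C2^{-y}$.
\end{proof}

The last lemma is a discrete form of the classical bound on total
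variation by the Hellinger process \citep[\S V.4]{jacod2003}.

\begin{lemma}\label{lem:sequential}
Let $\xi_1,\ldots,\xi_N$ be discrete and adapted to a filtration, and
let $P_i$ be the conditional law of $\xi_i$ given the preceding
sigma-field. Let $Q$ be a law on sequences with transitions $Q_i$. Put
$H_i=H\{P_i,Q_i(\cdot\mid\xi_1,\ldots,\xi_{i-1})\}$. For
$0<\eta\le1$, the law $P$ of $(\xi_1,\ldots,\xi_N)$ satisfies
\[
 \dtv(P,Q)\le6\sqrt\eta+\PP\Bigl(\sum_iH_i^2>\eta\Bigr).
\]
\end{lemma}

\begin{proof}
Put $M_j=\prod_{i\le j}\{Q_i(\xi_i)/P_i(\xi_i)\}^{1/2}$. Successive
conditioning gives $\E M_N^2\one\{\xi\in B\}\le Q(B)$ for every set
$B$. Hence
$\dtv(P,Q)\le\E(1-M_N^2)_+\le2\E\min\{1,|M_N-1|\}$. The increment
$M_i-M_{i-1}$ has conditional mean $-M_{i-1}H_i^2/2$ and conditional
second moment at most $M_{i-1}^2H_i^2$. Let $\tau$ be the first $j$
with $M_j>2$, or $\sum_{i\le j+1}H_i^2>\eta$, or $j=N$. Then
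$\E|M_\tau-1|\le2\sqrt\eta+\eta$. On $\{\sum_iH_i^2\le\eta\}$ we have
$\min\{1,|M_N-1|\}\le|M_\tau-1|$, and the bound follows.
\end{proof}

\section{Comparison of the variances}\label{sec:examples}
\subsection{The efficiency of the Hill estimator}
\begin{proof}[Proof of Corollary~\ref{cor:hill}]
With $M(z)=\E G^z$, we have
$\int_0^\infty\PP(X_s>1)s^{\alpha z-1}\dd s=pM(z)/(z\beta^z)$.
Plancherel's theorem gives
\[
 \frac{\E(G\wedge\widetilde G)^p}{\E G^p}
 =\int_0^\infty\PP(X_s>1)^2\dd s
 =\int\frac{|M(p/2+it)|^2}{M(p)}\,\mathsf C(\mathrm dt).
\]
Thus~\eqref{eq:VH} equals $\alpha^2\int\rho\dd\mathsf C$. The function
$\rho$ is not constant, so Jensen's inequality is strict and proves the
bound on $V^*/V_{\rm H}$.

By~\eqref{eq:product}, $\rho(t)\le|z-1|^2/r$. The geometric mean of
$|z-1|^2$ under $\mathsf C$ is $\max\{1,(p-1)^2\}$. Hence
$V^*\le\alpha^2(p-1)^2/r=\alpha(1-\alpha)/m$. As $m\to\infty$ with
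$\alpha$ fixed, the central limit theorem for Gamma variables, with
convergence of moments, gives
\[
 \E G^p-\E(G\wedge\widetilde G)^p=\tfrac12\E|G^p-\widetilde G^p|
 \sim pr^{p-1}\sqrt{r/\pi}.
\]
Therefore $V_{\rm H}\sim\alpha/\sqrt{\pi r}$, and
$V^*/V_{\rm H}=O(m^{-1/2})$.
\end{proof}

\subsection{Exact values in the Barab\'asi--Albert model}
For $\delta=0$, equations~\eqref{eq:product} and~\eqref{eq:Sigma}
become
\[
 \rho(t)=1-\frac{\pi t}{\sinh\pi t}\prod_{j=1}^m\Bigl(1+\frac{t^2}{j^2}\Bigr),
 \qquad \Sigma_{11}=\frac1{16\pi}\int_\R\frac{\rho(t)}{t^2}\dd t .
\]
The integral of $t^{-2}(1-\pi t/\sinh\pi t)$ over $\R$ is
$2\pi\log2$. The integrals of $t^{2j}\pi t/\sinh\pi t$ are $\pi/2$,
$\pi/4$ and $\pi/2$ for $j=0,1,2$. The variance $\Sigma_{11}$ of the
single ratio $\widehat\alpha^{(1)}$ therefore compares with the Hill
variance as follows.
\[
\begin{array}{c|c|c|c}
 m&V_{\rm H}&\Sigma_{11}&\Sigma_{11}/V_{\rm H}\\ \hline
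 1&1/8&(4\log2-1)/32&0.443\\
 2&7/64&(32\log2-11)/256&0.399\\
 3&19/192&(48\log2-19)/384&0.376
\end{array}
\]
The values of $V_{\rm H}$ obtained from $\rho$ agree with those in
\citet{wang2026a}. Since $V^*\le\Sigma_{11}$, the efficiency of the
Hill estimator is below $45\%$ in each of these cases.

\setlength{\bibsep}{2pt}
\end{document}
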